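\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ann}{\mathbb A_{r_1,r_2}}

\title{A Short Proof of the Brauer Theorem for\\
Matrix Polynomials and Matrix Laurent Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matrix Laurent series $A(z)$ analytic in an annulus, an
eigenvalue in the annulus and a corresponding eigenvector, a theorem
of Bini and Meini moves that eigenvalue alone and gives the
coefficients of the resulting series $\wt A(z)$. We prove this theorem
by cutting one convergent series in two and applying the triangle
inequality. No double series or contour integral is needed, and the
same argument covers polynomials, power series and the shift of a set
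of eigenvalues. For the shift of one eigenvalue within the open unit
disk, we also determine exactly when a canonical factorization of
$A(z^{-1})$ yields one of $\wt A(z^{-1})$. This corrects a condition
in the arXiv version of Bini and Meini's paper.
\end{abstract}

\section{Introduction}
A rank-one correction along an eigenvector moves a single eigenvalue
of a matrix. This is the content of Brauer's theorem \cite{brauer}.

\begin{thm}
If $A\in\C^{n\times n}$ has eigenvalues
$\lambda,\lambda_2,\ldots,\lambda_n$ and $Au=\lambda u$, $u\ne0$, then
for every $v\in\C^n$ the eigenvalues of $A+uv^*$ are
$\lambda+v^*u,\lambda_2,\ldots,\lambda_n$.
\end{thm}

A short proof and a comparison of earlier ones are in \cite{mp}, and a
version for several eigenvalues, due to Rado, is in \cite{perfect}.
The result underlies the shift technique for the matrix equations of
Markov chains \cite{hmr,blm}.

Bini and Meini \cite{bm} extended it to series
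$A(z)=\sum_{i\in\Z}z^iA_i$ with $n\times n$ coefficients, analytic in
$\Ann=\{z\in\C: r_1<|z|<r_2\}$. Suppose that $\lambda\in\Ann$,
$A(\lambda)u=0$ and $v^*u=1$. Their main theorem
\cite[Theorem 2.4]{bm} states that
$\wt A(z)=A(z)(I+\frac{\lambda-\mu}{z-\lambda}uv^*)$ is analytic in
$\Ann$, and gives its coefficients and its determinant. Their proof
expands $(z^i-\lambda^i)/(z-\lambda)$ for positive and for negative
$i$, bounds the two resulting double series by Cauchy estimates, and
rearranges both. Polynomials and power series have separate proofs,
and the version for a set of eigenvalues of a Laurent series
\cite[Theorem 3.3]{bm} is stated without proof.

In this paper we obtain all these statements from one observation.
Since the series $A(\lambda)u$ has sum zero, each of its tails is the
negative of the complementary one. After scaling by a power of
$\lambda$, the tails are the coefficients of $A(z)u/(z-\lambda)$. One
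of their two expressions is bounded term by term on circles outside
$\lambda$, and the other on circles inside $\lambda$. This gives
convergence and both coefficient formulas at once.

The algebra is classical. For polynomials, the two expressions are
forward and backward deflation by the Ruffini--Horner rule \cite{pw},
and division by $zI-\Lambda$ is the generalized B\'ezout theorem
\cite[Chapter IV]{gant}. Analyticity of the quotient is also familiar
from deflation for nonlinear eigenvalue problems \cite{gt}. For one
eigenvalue it follows from the removable singularity theorem, and for
invariant pairs Effenberger \cite{eff} uses a contour integral. Along
those routes the coefficients still have to be identified in a second
step. Our contribution is to start from the two tails, which makes both
the function theory and the rearrangements unnecessary.

We then revisit the results of \cite[Section 4]{bm} on canonical
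factorizations, where $|\lambda|,|\mu|<1$. Assuming that $A(z^{-1})$
has such a factorization, we show that $\wt A(z^{-1})$ has one exactly
when a certain scalar is nonzero. The construction is the dressing by
simple elements used in soliton theory \cite{tu}. For
$A(z)=z^{-1}A_{-1}+A_0+zA_1$ and $\mu=0$ it recovers
\cite[Theorem 4.3]{bm}. For $\mu\ne0$ that theorem is false as stated,
and we give a correction and a counterexample. All references to
\cite{bm} concern the arXiv version, which we have not compared with
the printed one.

Section \ref{sec:gen} proves the main theorem, and Section
\ref{sec:set} its version for a set of eigenvalues. Section
\ref{sec:wh} treats canonical factorizations. Section
\ref{sec:specific} contains the left and double shifts and the
counterexample.

\section{The generalized Brauer theorem}\label{sec:gen}
Throughout, $0\le r_1<r_2\le\infty$, and $\|\cdot\|$ denotes the
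Euclidean norm and the induced matrix norm. We use two facts about
Laurent series, both obtained by comparison with geometric series. A
series convergent in an open annulus converges absolutely there. A
series whose terms are bounded on two circles centered at $0$ converges
between them, locally uniformly and hence to an analytic function.

\subsection{The case of matrix Laurent series}

\begin{thm}\label{th:main}
Let $A(z)=\sum_{i\in\Z}z^iA_i$ be analytic in $\Ann$. Let
$\lambda\in\Ann$, $\mu\in\C$ and $u,v\in\C^n$ satisfy $A(\lambda)u=0$
and $v^*u=1$. Then
\begin{equation}\label{eq:shift}
\wt A(z)=A(z)\Bigl(I+\frac{\lambda-\mu}{z-\lambda}Q\Bigr),\qquad Q=uv^*,
\end{equation}
extends analytically to $\Ann$. Its Laurent coefficients are given, for
every $i\in\Z$, by
\begin{equation}\label{eq:coef}
\wt A_i=A_i+(\lambda-\mu)\sum_{k=0}^\infty\lambda^kA_{i+k+1}Q
=A_i-(\lambda-\mu)\sum_{k=0}^\infty\lambda^{-k-1}A_{i-k}Q .
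\end{equation}
Moreover, $\det\wt A(z)=\frac{z-\mu}{z-\lambda}\det A(z)$.
\end{thm}

\begin{proof}
Cut the series $\lambda^{-i-1}A(\lambda)u=0$ after the index $i$, and set
\begin{equation}\label{eq:tails}
b_i=\sum_{j>i}\lambda^{j-i-1}A_ju=-\sum_{j\le i}\lambda^{j-i-1}A_ju .
\end{equation}
Let $r_1<s<r_2$. The inequality $|\lambda|^{j-i-1}\le s^{j-i-1}$ holds
throughout the first sum if $s\ge|\lambda|$, and throughout the second
if $s\le|\lambda|$. In either case
\begin{equation}\label{eq:bound}
s^{i+1}\|b_i\|\le\sum_{j\in\Z}s^j\|A_ju\|<\infty\qquad\text{for all }i,
\end{equation}
so $b(z)=\sum_i z^ib_i$ converges in $\Ann$. By \eqref{eq:tails},
$b_{i-1}-\lambda b_i=A_iu$, that is, $(z-\lambda)b(z)=A(z)u$. Hence
$\wt A(z)=A(z)+(\lambda-\mu)b(z)v^*$, which is analytic and has the
coefficients \eqref{eq:coef}. Finally, $Q$ has eigenvalues
$1,0,\ldots,0$, so the last factor in \eqref{eq:shift} has determinant
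$1+\frac{\lambda-\mu}{z-\lambda}=\frac{z-\mu}{z-\lambda}$.
\end{proof}

This is \cite[Theorem 2.4]{bm}, where the first formula in
\eqref{eq:coef} is stated for $i\ge0$ and the second for $i<0$. If
$\det A(z)\not\equiv0$, the determinant formula says that one copy of
the eigenvalue $\lambda$ is removed, that one copy of $\mu$ is added
when $\mu\in\Ann$, and that no other eigenvalue changes.

\subsection{Matrix polynomials and matrix power series}
No further proof is needed in these cases. If $A_j=0$ for $j>d$, the
first sum in \eqref{eq:tails} gives $b_i=0$ for $i\ge d$. If $A_j=0$
for $j<h$, the second gives $b_i=0$ for $i<h$. Thus the shift
preserves power series, polynomials and Laurent polynomials, without
enlarging the range of exponents. For a power series one may also take
$\lambda=0$: then $A_0u=0$, and the first formula in \eqref{eq:coef}
holds with $b_i=A_{i+1}u$.

These are Theorems 2.1--2.3 of \cite{bm}, in the last of which a
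factor $Q$ is missing by a misprint. In particular, the pencil $zI-A$
has $b(z)=u$, and is shifted to $zI-(A+(\mu-\lambda)uv^*)$.

\section{Shifting a set of eigenvalues}\label{sec:set}
The proof is unchanged in substance when $\lambda$ becomes a matrix
$\Lambda$. It requires no assumption that the eigenvalues of $\Lambda$
lie in the annulus. As usual, a sum over $\Z$ is called convergent when
both of its halves converge.

\begin{thm}\label{th:block}
Let $A(z)=\sum_{i\in\Z}z^iA_i$ be analytic in $\Ann$. Let
$U,V\in\C^{n\times m}$ and $\Lambda,S\in\C^{m\times m}$ be such that
$V^*U=I$, $\Lambda$ is nonsingular, and $\sum_{j\in\Z}A_jU\Lambda^j$
converges to $0$. Then
\[
\wt A(z)=A(z)\bigl(I+U(zI-\Lambda)^{-1}(\Lambda-S)V^*\bigr)
\]
extends analytically to $\Ann$, with coefficients
$\wt A_i=A_i+B_i(\Lambda-S)V^*$, where
\begin{equation}\label{eq:B}
B_i=\sum_{j>i}A_jU\Lambda^{j-i-1}=-\sum_{j\le i}A_jU\Lambda^{j-i-1},
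\qquad i\in\Z .
\end{equation}
Moreover, $\det\wt A(z)=\det A(z)\det(zI-S)/\det(zI-\Lambda)$.

If $A(z)$ is a power series, then so is $\wt A(z)$. In this case
$\Lambda$ may be singular, with $B_i$ given by the first sum.
\end{thm}

\begin{proof}
We first check that the $B_i$ are well defined and that
$B(z)=\sum_iz^iB_i$ converges in $\Ann$. Replacing $(U,\Lambda)$ by
$(UT,T^{-1}\Lambda T)$ replaces $B_i$ by $B_iT$, and diagonal blocks of
$\Lambda$ can be treated separately. So for this purpose we may assume
that $\Lambda$ has a single eigenvalue $\lambda$. If $\lambda\ne0$, the
two sums in \eqref{eq:B} converge and agree by hypothesis. If
$\lambda=0$, which is allowed only for power series, the first sum is
finite and the second will not be used.

Let $r_1<s<r_2$, $s\ne|\lambda|$. A matrix of spectral radius less than
$1$ has bounded powers. Hence, for some $\gamma$, we have
$\|\Lambda^k\|\le\gamma s^k$ for all $k\ge0$ if $s>|\lambda|$, and for
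all $k<0$ if $s<|\lambda|$. Using the first or the second sum
accordingly, we get
\[
s^{i+1}\|B_i\|\le\gamma\sum_{j\in\Z}s^j\|A_jU\|\qquad\text{for all }i,
\]
so $B(z)$ converges in $\Ann$.

Return to a general $\Lambda$. The relation $B_{i-1}-B_i\Lambda=A_iU$
gives $B(z)(zI-\Lambda)=A(z)U$, so that
$\wt A(z)=A(z)+B(z)(\Lambda-S)V^*$. For a power series and $i<0$ we
have $B_i=(\sum_{j\ge0}A_jU\Lambda^j)\Lambda^{-i-1}=0$. The determinant
is computed as in \cite{bm}: with $X=(zI-\Lambda)^{-1}(\Lambda-S)$ we
have $\det(I+UXV^*)=\det(I+X)$ and $I+X=(zI-\Lambda)^{-1}(zI-S)$.
\end{proof}

If $A(z)$ is a polynomial of degree $d$, then $B_i=0$ for $i\ge d$.
Hence Theorem \ref{th:block} contains Theorems 3.1--3.3 of \cite{bm}.
The power $\Lambda^{-k+1}$ in the last of these should read
$\Lambda^{-k-1}$, as the case $m=1$ shows.

\section{Brauer's theorem and canonical factorizations}\label{sec:wh}
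In this section $A(z),\lambda,\mu,u,v,Q$ and $\wt A(z)$ are as in
Theorem \ref{th:main}, and in addition
\[
r_1<1<r_2,\qquad |\lambda|<1,\qquad |\mu|<1 .
\]
A \emph{canonical factor} is a matrix power series that is analytic and
nonsingular in a neighborhood of the closed unit disk. A
\emph{canonical factorization} of $A(z)$ is an identity
$A(z)=U(z)L(z^{-1})$ on the unit circle, with canonical factors $U$ and
$L$. For a rank-one projector $P$ we write
\[
E_P(z)=I-P+\theta(z)P,\qquad \theta(z)=\frac{z-\mu}{z-\lambda}.
\]
Then $\wt A=AE_Q$, $\det E_P=\theta$ and $E_P^{-1}=I-P+\theta^{-1}P$.

The first result is \cite[Theorem 4.2]{bm}, and we follow the argument
given there.

\begin{thm}\label{th:can}
If $A(z)=U(z)L(z^{-1})$ is a canonical factorization, then so is
$\wt A(z)=U(z)\wt L(z^{-1})$, where $\wt L(z^{-1})=L(z^{-1})E_Q(z)$ has
coefficients
\[
\wt L_0=L_0,\qquad
\wt L_i=L_i-(\lambda-\mu)\sum_{k=0}^\infty\lambda^{-k-1}L_{i+k}Q,
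\quad i\ge1 .
\]
\end{thm}

\begin{proof}
The identity $L(z^{-1})=U(z)^{-1}A(z)$ continues $L(z^{-1})$
analytically to $|z|>r_1$ and shows that $L(\lambda^{-1})u=0$. Theorem
\ref{th:main}, applied to $L(z^{-1})$, shows that $\wt L(z)$ is a power
series with the stated coefficients, convergent for $|z|<1/r_1$. Its
determinant $\frac{1-\mu z}{1-\lambda z}\det L(z)$ has no zero for
$|z|\le1$.
\end{proof}

In the factorization of $A(z^{-1})$, the factor that carries $\lambda$
is not adjacent to $E_Q$. We therefore move $E_Q$ across the other
factor, changing the projector as in the dressing construction of
\cite{tu}.

\begin{thm}\label{th:rev}
Let $A(z^{-1})=M(z)N(z^{-1})$ be a canonical factorization. Then
$\wt A(z^{-1})$ has a canonical factorization if and only if
\[
\delta:=v^*N(\mu)^{-1}N(\lambda)u\ne0 .
\]
In that case $\wt A(z^{-1})=\wt M(z)\wt N(z^{-1})$ is one, where
$P=\delta^{-1}N(\lambda)QN(\mu)^{-1}$ and
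\[
\wt M(z^{-1})=M(z^{-1})E_P(z),\qquad \wt N(z)=E_P(z)^{-1}N(z)E_Q(z).
\]
\end{thm}

\begin{proof}
Put $w=N(\lambda)u\ne0$. The identity $M(z^{-1})=A(z)N(z)^{-1}$
continues $M(z^{-1})$ to $|z|>r_1$ and gives $M(\lambda^{-1})w=0$.

Suppose that $\delta\ne0$. Then $P$ is a rank-one projector with range
spanned by $w$, so $\wt M$ is a canonical factor, as in the preceding
proof. Next,
\[
\wt N=(I-P)N(I-Q)+PNQ+\theta\,(I-P)NQ+\theta^{-1}PN(I-Q).
\]
The possible simple poles at $\lambda$ and $\mu$ are removable, because
$(I-P)N(\lambda)Q=0$ and $PN(\mu)(I-Q)=0$. Since $\det\wt N=\det N$,
also $\wt N$ is a canonical factor. By construction,
$\wt M(z^{-1})\wt N(z)=\wt A(z)$.

Suppose that $\delta=0$, and put $f(z)=N(z)^{-1}w$. Then
$(I-Q)f(\lambda)=0$ and $Qf(\mu)=0$, so
\[
x(z)=\frac{(I-Q)f(z)}{z-\lambda}+\frac{Qf(z)}{z-\mu}
\]
is analytic in the closed unit disk. Also $E_Q(z)x(z)=f(z)/(z-\lambda)$.
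If $\wt A(z)=M_1(z^{-1})N_1(z)$ with canonical factors $M_1,N_1$, then
on the unit circle
\[
N_1(z)x(z)=M_1(z^{-1})^{-1}M(z^{-1})\frac{w}{z-\lambda}.
\]
The left side has only nonnegative powers of $z$, and the right side
only negative ones. So both vanish, which is impossible since $w\ne0$.
\end{proof}

We now specialize to obtain the corrected form of
\cite[Theorem 4.3]{bm}.

\begin{thm}\label{th:quad}
Let $A(z)=z^{-1}A_{-1}+A_0+zA_1$, and assume that there are canonical
factorizations
\[
A(z^{\pm1})=(I-zR_\pm)K_\pm(I-z^{-1}G_\pm).
\]
Then $\wt A_{-1}=A_{-1}+(\lambda-\mu)(A_0+\lambda A_1)Q$,
$\wt A_0=A_0+(\lambda-\mu)A_1Q$, $\wt A_1=A_1$, and
\[
\wt A(z)=(I-zR_+)K_+(I-z^{-1}\wt G_+),\qquad \wt G_+=G_++(\mu-\lambda)Q,
\]
is a canonical factorization. The function $\wt A(z^{-1})$ has a
canonical factorization if and only if
\begin{equation}\label{eq:cond}
(\lambda-\mu)\,v^*(I-\mu G_-)^{-1}G_-u\ne1 .
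\end{equation}
In that case the matrix
\[
\wt W=W+(\mu-\lambda)QWR_+(I-\mu R_+)^{-1},\qquad
W=\sum_{i=0}^\infty G_+^iK_+^{-1}R_+^i,
\]
is nonsingular, and
$\wt A(z^{-1})=(I-z\wt R_-)\wt K_-(I-z^{-1}\wt G_-)$ is a canonical
factorization, with
\[
\wt G_-=\wt WR_+\wt W^{-1},\quad \wt R_-=\wt W^{-1}\wt G_+\wt W,\quad
\wt K_-=\wt A_0+\wt A_{-1}\wt G_-=\wt A_0+\wt R_-A_1 .
\]
\end{thm}

\begin{proof}
The coefficients come from \eqref{eq:coef}. The factorization of
$\wt A(z)$ comes from Theorem \ref{th:can}, since $G_+u=\lambda u$.
Apply Theorem \ref{th:rev} with $M(z)=(I-zR_-)K_-$ and $N(z)=I-zG_-$.
Here $1-\delta$ is the left side of \eqref{eq:cond}, which proves the
criterion.

Assume that \eqref{eq:cond} holds. The factor $\wt M$ is a polynomial
of degree at most $1$ by Section \ref{sec:gen}. So is $\wt N$, since it
is rational, has no finite pole, and is $O(|z|)$ at infinity.
Normalizing at $z=0$ gives a factorization of the stated form, and
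comparing coefficients gives the two expressions for $\wt K_-$.

It remains to identify $\wt G_-$ and $\wt R_-$. We rederive relations
known from \cite[Theorem 2]{blm}. Let $A(z)^{-1}=\sum_iz^iH_i$ on the
unit circle. Inverting the two factorizations by geometric series gives
\[
H_k=WR_+^k\quad(k\ge0),\qquad H_1=G_-W,\qquad H_{-1}=G_+W=WR_- .
\]
The constant term of $A(z)A(z)^{-1}=I$ reads
$(A_{-1}G_-+A_0+A_1G_+)W=I$. Hence $W$ is nonsingular,
$G_-=WR_+W^{-1}$ and $R_-=W^{-1}G_+W$.

The same argument applies to $\wt A(z)$, with $W$ replaced by the
constant term of
$\wt A(z)^{-1}=(I+\frac{\mu-\lambda}{z-\mu}Q)A(z)^{-1}$. That term is
$W+(\mu-\lambda)Q\sum_{k\ge1}\mu^{k-1}H_k=\wt W$.
\end{proof}

\section{Some specific cases}\label{sec:specific}
\subsection{Left and double shift}
Let $\lambda\in\Ann$, $v^*A(\lambda)=0$ and $v^*y=1$. Applying Theorem
\ref{th:main} to $A(z)^T$ gives the left shift
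$(I+\frac{\lambda-\mu}{z-\lambda}yv^*)A(z)$. Its coefficients are those
of \eqref{eq:coef} with each $A_jQ$ replaced by $yv^*A_j$. A right
shift at $\lambda_1$ preserves the left eigenvectors at any
$\lambda_2\ne\lambda_1$, so it can be followed by a left shift at
$\lambda_2$. This yields Theorems 5.1 and 5.2 of \cite{bm}.

\subsection{A counterexample}
Theorem 4.3 of \cite{bm} assumes $(\lambda-\mu)v^*G_-u\ne1$ in place of
\eqref{eq:cond}, and omits the factor $(I-\mu R_+)^{-1}$ in $\wt W$.
The two versions agree when $\mu=0$. The difference comes from the
formula $\wt G_+^i=G_+^i+(\mu-\lambda)QG_+^{i-1}$ used there, which
already for $i=2$ lacks the term $\mu(\mu-\lambda)Q$.

To see that the change is necessary, take $\lambda=1/2$, $\mu=-1/2$ and
\[
A(z)=\Bigl(1-\frac1{2z}\Bigr)(I-zD),\quad
D=\begin{bmatrix}1/2&0\\0&0\end{bmatrix},\quad
u=\begin{bmatrix}1\\1\end{bmatrix},\quad
v=\begin{bmatrix}5/2\\-3/2\end{bmatrix}.
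\]
Both canonical factorizations exist, with $R_+=G_-=D$,
$G_+=R_-=\frac12I$ and $K_\pm=I$. We have $A(\lambda)u=0$, $v^*u=1$ and
$(\lambda-\mu)v^*G_-u=5/4\ne1$, so the hypotheses of
\cite[Theorem 4.3]{bm} hold. However,
$\delta=v^*\operatorname{diag}(3/5,1)\,u=0$. By Theorem \ref{th:rev},
$\wt A(z^{-1})$ has no canonical factorization.

\section{Conclusions and open problems}
The generalized Brauer theorem rests on the identity \eqref{eq:tails}
and the inequality \eqref{eq:bound}, and these carry over to a set of
eigenvalues. Our criterion for the factorization of $\wt A(z^{-1})$ is
proved only for one eigenvalue, with $|\lambda|,|\mu|<1$. We leave open
its analogue for the shift of Theorem \ref{th:block}, and for
eigenvalues on the unit circle, where the factorizations are weak in
the sense of \cite{blm}.

\end{document}
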